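\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\VV}{\mathcal V}
\newcommand{\tv}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Logarithmic lower bounds for estimating the self-similarity index\\ in a fixed Wiener chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider self-similar processes with stationary mixing increments in the $q$th Wiener chaos, observed at times $1,\dots,N$. We ask how far apart the indices of two such processes, which may depend on $N$, can be if their samples are statistically indistinguishable. The exact order is $1/\log N$ for $q\geq3$ and $2^{-\log^*N}/\log N$ for $q=2$, where $\log^*$ is the iterated logarithm. Thus the polynomial rate of the Whittle estimator for the Rosenblatt process does not extend uniformly to its chaos, whatever the estimator. For $q\geq 3$ the minimax rate is $1/\log N$, and two observations suffice to attain it.
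\end{abstract}

\textbf{AMS Classification Numbers:} Primary 60G18; Secondary 62C20, 60H05, 62M09.

\section{Introduction}
An $H$-self-similar process with stationary increments and finite variance has the covariance of a fractional Brownian motion (fBm). The best known non-Gaussian example is the Rosenblatt process, which lives in the second Wiener chaos. Each chaos of order $q\geq 2$ contains many such processes (see \cite{Do,MT,BaiT}). Second order statistics do not tell them apart, so one would like an estimator of $H$ that is accurate for all of them.

The Whittle estimator is a natural candidate, since it uses only the covariance. For the fBm it is efficient, with rate $\sqrt N$ (see \cite{FT,Da}). Bardet and Tudor \cite{BT} proved that for the Rosenblatt process its rate is $N^{1-H}$ and its limit is a Rosenblatt variable, as happens for quadratic variations \cite{TV}. Asymptotically Gaussian estimators have since been found for Hermite processes \cite{AT,LT}. Assaad \cite{As} obtained polynomial rates, with an exponent depending on the kernel, for the quadratic variations of a family of generalized Hermite processes. All these works use an explicit kernel.

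The lower bounds known to us concern other models. Polynomial rates are optimal for the fBm in noise \cite{GH} and for rough volatility \cite{CHLRS}. In semiparametric long memory models the optimal rate can be logarithmic \cite{So}, because the spectral density may be perturbed. In our setting the spectral density is exactly that of the fBm increments, and all moments are bounded in terms of $q$.

We show that no polynomial rate can hold uniformly over a chaos of order $q\geq2$. Put $t_0=1$, $t_j=e^{t_{j-1}}$ and $\log^*N=\min\{j:t_j\geq N\}$, and define
\begin{equation}\label{rate}
r_2(N)=\frac{2^{-\log^*N}}{\log N},\qquad r_q(N)=\frac1{\log N}\quad\mbox{for }q\geq3 .
\end{equation}
We construct two self-similar processes with stationary mixing increments in the $q$th chaos, whose indices differ by a small multiple of $r_q(N)$ and whose first $N$ values have almost the same law. We also prove that this is impossible with a large multiple of $r_q(N)$. For $q\geq3$ and $H$ in a compact interval, it follows that $\log|Z_N/Z_1|/\log N$ is minimax rate-optimal. The Whittle estimator, by contrast, is not even uniformly consistent.

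The construction hides a change of $H$ in a random modulation of the scales. A log-normal modulation would do this by a Cameron--Martin shift, but it would not stay in any finite chaos. The difficulty is to use a polynomial of fixed degree. We do so with a hierarchy of noises, each of which is the variance of the next. In the second chaos the effect of a change of $H$ doubles from one level to the next, and $N$ observations give access to about $\log^*N$ levels. This explains $r_2(N)$. The proof that the doubling cannot be avoided iterates a phenomenon found in \cite{TV,BT}: an average of squares of double integrals is dominated by its component in the second chaos.

Our examples depend on $N$, and they give no lower bound within the parametric Rosenblatt family. For $q=2$ we find the exact separation rate between two given processes, but we determine the minimax risk only up to the factor $2^{\log^*N}$.

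Section 2 gathers the preliminaries. Section 3 presents the construction and the results, and Section 4 contains the proofs.

\section{Preliminaries}
\subsection{Multiple stochastic integrals}
We write $I_q$ for the multiple integral of order $q$ over a separable Gaussian space, $\HH_q$ for the $q$th chaos, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Every nonzero $F\in\HH_0\oplus\dots\oplus\HH_q$ satisfies, for $r\geq2$ and $x>0$,
\begin{equation}\label{CW}
\|F\|_r\leq(r-1)^{q/2}\|F\|_2,\qquad \PP\big(|F|\leq x\|F\|_2\big)\leq C_q\,x^{1/q}.
\end{equation}
These are hypercontractivity \cite{Ja} and the Carbery--Wright inequality \cite{CW}. By the product formula, $(a+I_2(f))^2-I_4(f\otimes f)\in\R\oplus\HH_2$ for $a\in\R$ and symmetric $f$.

Let $\tv\in[0,1]$ be the total variation distance between laws. Pinsker's inequality gives the classical bound $\tv(\mathcal N(h,I+A),\mathcal N(0,I))\leq C(\|A\|_{HS}+|h|)$, with $C$ independent of the dimension. We use it in two forms. For covariance matrices on $\R^n$ with $\Sigma$ invertible,
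\begin{equation}\label{G1}
-\eta\Sigma\leq\Sigma'-\Sigma\leq\eta\Sigma\quad\Longrightarrow\quad\tv\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\leq C\eta\sqrt n .
\end{equation}
For a white noise $w$ on a Hilbert space, a Hilbert--Schmidt operator $B$ and a vector $h$,
\begin{equation}\label{G2}
\tv(w,\,w+Bw+h)\leq C\big(\|B\|_{HS}+\|h\|\big).
\end{equation}

\subsection{Self-similar processes in a Wiener chaos}
For $H\in(0,1)$, let $\MM_q(H)$ be the class of $H$-self-similar processes $(Z_t)_{t\geq0}$ with stationary increments such that $Z_t\in\HH_q$ for all $t$, $\E Z_1^2=1$, and the sequence $(Z_{k+1}-Z_k)_k$ is mixing in the sense of ergodic theory. For $H>1/2$, the standard Rosenblatt process belongs to $\MM_2(H)$. The sample is $Z^{(N)}=(Z_1,\dots,Z_N)$. Throughout, $J\subset(0,1)$ is a compact interval of positive length.

\subsection{The Whittle estimator}
Suppose here that $J\subset(1/2,1)$. Let $g_h$ be the spectral density of the increments of an fBm of index $h$, normalized by $\int_{-\pi}^\pi\log g_h=0$, and let $\widehat I_N$ be the periodogram of the increments of $Z$. The Whittle estimator $\widehat H_N$ minimizes $\int_{-\pi}^{\pi}\widehat I_N/g_h$ over $h\in J$. The function $1/g_h(\lambda)$ is jointly continuous. Hence, for ergodic increments with spectral density $f$,
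\begin{equation}\label{contrast}
\sup_{h\in J}\Big|\int_{-\pi}^\pi\frac{\widehat I_N-f}{g_h}\Big|\longrightarrow0\quad\mbox{a.s.}
\end{equation}
(see \cite{Ha,FT}). If $f$ is proportional to $g_H$, then $H$ is the only minimizer of $h\mapsto\int f/g_h$, by Jensen's inequality. So $\widehat H_N$ is strongly consistent for each $Z\in\MM_q(H)$ with $H\in J$.

\section{Lower bounds and their sharpness}
\subsection{Random modulation of the scales}
Let $\T=\R/2\pi\mathbb Z$, with normalized Lebesgue measure. Let $\omega$ be a countable family of independent standard normal variables. We let $\T$ act on it by maps $U_\theta$ which fix some coordinates and rotate the others in pairs, at integer speeds. An example is a white noise on $\T$ under translations.

A countable family of real processes $P=(P_i(\theta))_i$ is \emph{admissible of degree $d$} if $P_i(\theta)=p_i(U_\theta\omega)$ with $p_i(\omega)\in\HH_d$, and if $Q=|P|^2=\sum_iP_i^2$ has continuous paths and $0<\E Q(0)<\infty$.

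On the half-plane $\{(x,a):a>0\}$ put $\nu(dx\,da)=a^{-2}dx\,da$ and
$$\phi_t(x,a)=\Big(1-\frac{|x-t|}a\Big)_+-\Big(1-\frac{|x|}a\Big)_+ ,\qquad\mbox{so that}\quad\int_\R\phi_t^2\,dx\leq Ca\min(1,t^2/a^2).$$
Then $\kappa_H=\int a^{2H}\phi_1^2\,d\nu$ is finite, positive and smooth in $H\in(0,1)$. For $T>0$ and $y\in C(\T)$, define
$$\Sigma_H(y)=\Big(\frac1{\kappa_H}\int a^{2H}\,y\Big(\frac{\log a}T\Big)\phi_k\phi_l\,d\nu\Big)_{1\leq k,l\leq N}.$$
When $a\leq1/2$, the tents centered at different integers do not overlap. Therefore, for $y\geq0$ and an absolute constant $c>0$,
\begin{equation}\label{ell}
z^\top\Sigma_H(y)z\geq \frac{c|z|^2}{\kappa_H}\int_{1/4}^{1/2}y\Big(\frac{\log a}T\Big)da .
\end{equation}
Let $\mu_H$ be the law of a vector which, given $Q$, is centered Gaussian with covariance $\Sigma_H(Q)$.

\begin{prop}\label{real}
Let $P$ be admissible of degree $d$, with $\Sigma_H(Q)$ a.s.\ invertible. For fixed $N$ and $T$, the law $\mu_H$ is a limit in total variation of laws of $\sqrt{\E Q(0)}\,Z^{(N)}$ with $Z\in\MM_{d+1}(H)$.
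\end{prop}

On the scales that matter, changing $H$ multiplies $Q$ by a smooth function. So we want the law of $Q$ to be almost invariant under such multiplications. For real functions on $\T$ and $\tau\geq0$, put
$$|\psi|_\tau=\sum_{k\in\mathbb Z}|\widehat\psi(k)|\,e^{\tau|k|^{1/3}} .$$
This is a Banach algebra norm which dominates the uniform norm. Let $\VV_b=\{v\in C(\T):b\leq v\leq1/b\}$. For random elements of $C(\T)$, let
$$D_\Lambda(X,Y)=\sup\big\{|\E f(X)-\E f(Y)|\ :\ f:C(\T)\to[0,1]\mbox{ is $\Lambda$-Lipschitz}\big\}\leq\tv(X,Y).$$

\begin{prop}\label{key}
Let $d\in\{1,2\}$ and $\eps>0$. There is $c>0$ such that, for all large $N$, some admissible family of degree $d$ satisfies
$$D_N(e^\chi Q,Q)\leq\eps\qquad\mbox{for every deterministic $\chi$ with }|\chi|_3\leq c\,r_{d+1}(N)\log N .$$
Moreover $\PP(Q\notin\VV_b)\leq Cb^{1/4}$ for all $b\in(0,1)$, with an absolute constant $C$.
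\end{prop}

\subsection{A doubling property of the second chaos}
Fix $\eps\in(0,1)$. Put $m_0=1$, $m_i=\lceil\exp(4m_{i-1}^2)\rceil$ and $M_i=m_i^2$. For $i\geq1$ and $c>0$, an \emph{$(i,c)$-pair} consists of two random vectors $(X_j)_{0\leq j\leq M_i}$ and $(Y_j)_{0\leq j\leq M_i}$, each defined on a Gaussian space, such that:
\begin{itemize}
\item[(a)] $X$ and $(e^{-cj/M_i}Y_j)_j$ are strictly stationary, and $\|X_0\|_2\geq1$;
\item[(b)] every coordinate of $X$ and of $Y$ is within distance $e^{-M_i}$ of $\R\oplus\HH_2$ in $L^{2^i}(\Omega)$;
\item[(c)] $\tv(X,Y)\leq1-\eps$.
\end{itemize}

\begin{prop}\label{double}
There are $i_0$ and $C$, depending only on $\eps$, with the following properties. Every $(i,c)$-pair with $i\geq i_0$ has $c\leq C$. If an $(i,c)$-pair exists with $i>i_0$ and $c\geq2^{-i}$, then an $(i-1,c')$-pair exists with $c'\geq2c\,(1-2/m_i)$.
\end{prop}

\subsection{Main results}
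Recall the rates (\ref{rate}). Propositions \ref{real} and \ref{key} lead to the lower bound.

\begin{theorem}\label{lower}
Let $q\geq2$ and $\eps\in(0,1)$. There is $c=c(\eps,J)>0$ such that, for all large $N$ and all $H,H'\in J$ with $|H-H'|\leq c\,r_q(N)$, one can find $Z\in\MM_q(H)$ and $Z'\in\MM_q(H')$ with
$$\tv\big(Z^{(N)},Z'^{(N)}\big)\leq\eps .$$
\end{theorem}

The order $r_q(N)$ is the best possible.

\begin{theorem}\label{upper}
Let $q\geq2$ and $\eps\in(0,1)$. There is $C=C(q,\eps)$ such that, for all $N\geq3$, $H,H'\in(0,1)$, $Z\in\MM_q(H)$ and $Z'\in\MM_q(H')$,
$$\tv\big(Z^{(N)},Z'^{(N)}\big)\leq1-\eps\quad\Longrightarrow\quad|H-H'|\leq C\,r_q(N).$$
\end{theorem}

\begin{corollary}\label{minimax}
Let $q\geq2$. There are $c,C>0$ such that, for all large $N$,
$$c\,r_q(N)\leq\inf_{\widetilde H}\ \sup_{H\in J}\ \sup_{Z\in\MM_q(H)}\E\big|\widetilde H(Z^{(N)})-H\big|\leq\frac C{\log N},$$
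where the infimum is over all estimators. The estimator $\log|Z_N/Z_1|/\log N$ satisfies the upper bound. For $q\geq3$ the two bounds have the same order.
\end{corollary}

Proposition \ref{real} also has a consequence for the Whittle estimator.

\begin{corollary}\label{whittle}
Let $q\geq2$ and $H\in J\subset(1/2,1)$. Then $\ \liminf_{N\to\infty}\sup_{Z\in\MM_q(H)}\E|\widehat H_N-H|>0$.
\end{corollary}

\section{Proofs}
{\bf Proof of Proposition \ref{real}:} We construct conditionally centered Gaussian vectors whose conditional covariances converge in law to $\Sigma_H(Q)$. This suffices, by Skorokhod's representation and (\ref{G1}).

First keep finitely many $p_i$, take their conditional expectations given a finite invariant set of coordinates, and rescale so as to preserve $\E Q(0)$. This approximates $Q(\theta)$ in $L^1(\Omega)$ uniformly in $\theta$, and hence it approximates $\Sigma_H(Q)$. We may therefore assume that $\omega\in\R^n$ and that $p=(p_i)$ is a finite family of polynomials.

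Let $W_i$ (real-valued) and $W'$ ($\R^n$-valued) be independent white noises with control measure $\nu$. For $\ell\geq1$, the set
$$E_\ell(x,a)=\{(x',a'):\ \ell\leq\log(a'/a)\leq2\ell,\ |x'-x|\leq a'\}$$
has $\nu$-measure $2\ell$. Define
$$\omega_\ell(x,a)=\frac1{\sqrt{2\ell}}\int_{E_\ell(x,a)}U_{T^{-1}\log(a/a')}\,W'(dx'\,da'),\qquad
\widetilde Z_t=\frac1{\sqrt{\kappa_H}}\sum_i\int a^H\phi_t\;p_i(\omega_\ell)\,dW_i .$$
Each $\omega_\ell(x,a)$ is a standard Gaussian vector in the first chaos of $W'$. Thus $\widetilde Z_t\in\HH_{d+1}$ and $\E\widetilde Z_1^2=\E Q(0)$.

The maps $(x,a)\mapsto(\lambda x+s,\lambda a)$ preserve $\nu$ and commute with the construction of $\omega_\ell$. Also $\phi_{\lambda t}(\lambda x,\lambda a)=\phi_t(x,a)=(\phi_{t+s}-\phi_s)(x+s,a)$. Hence $\widetilde Z$ is $H$-self-similar with stationary increments. The restrictions of the noises to the strips $k\leq x<k+1$ form an i.i.d.\ sequence, and the increments are a fixed function of its shifts. So they are mixing.

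Given $W'$, the vector $\widetilde Z^{(N)}$ is centered Gaussian with covariance $\big(\kappa_H^{-1}\int a^{2H}|p(\omega_\ell)|^2\phi_k\phi_l\,d\nu\big)_{k,l}$. For fixed $(x,a)$,
$$\E\big|\omega_\ell(x,a)-U_{T^{-1}\log a}\,\omega_\ell(0,1)\big|^2=\frac n{2\ell}\,\nu\big(E_\ell(x,a)\triangle E_\ell(0,1)\big)\leq\frac{n(2|\log a|+|x|)}{\ell}\longrightarrow0 .$$
By dominated convergence, this covariance differs by $o(1)$ in $L^1(\Omega)$ from $\Sigma_H(Q)$ computed at $\omega=\omega_\ell(0,1)$. \qed

Proposition \ref{key} needs three lemmas. Until the end of its proof, $C$ denotes absolute constants. Let $K_\tau$ be the Fourier multiplier $e^{-\tau|k|^{1/3}}$, and let $\Pi_n$ be the projection on the frequencies $|k|\leq n$. The letters $w,w',w_i$ denote independent real white noises on $\T$. We will use
\begin{equation}\label{sum}
\sum_ke^{-\gamma|k|^{1/3}}\leq13\gamma^{-3}\qquad(0<\gamma\leq1).
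\end{equation}
The first lemma says that a Gaussian field absorbs a multiplier, up to a very small remainder.

\begin{lemma}\label{LA}
Let $G=\beta+\sigma K_\tau w'$, with constants $\beta\in\R$, $\sigma\neq0$ and $\tau\geq2$. Let $|\psi-1|_\tau\leq\delta$, $n\geq1$ and $0<\gamma\leq1$. Put $G'=G+\Pi_n((\psi-1)G)$ and $r=\psi G-G'$. Then
$$\tv(G,G')\leq C\delta\big(\sqrt n+|\beta/\sigma|\big),\qquad|r|_{\tau-2\gamma}\leq\delta e^{-\gamma n^{1/3}}|G|_{\tau-\gamma},\qquad\E|G-\beta|_{\tau-\gamma}\leq13|\sigma|\gamma^{-3}.$$
\end{lemma}
{\bf Proof:} We have $G'=\beta+\sigma K_\tau(w'+Bw'+h)$, where $B=\Pi_nK_\tau^{-1}(\psi-1)K_\tau$ and $h=(\beta/\sigma)\Pi_nK_\tau^{-1}(\psi-1)$. The $(k,l)$ entry of $B$ is at most $|\widehat{(\psi-1)}(k-l)|e^{\tau|k-l|^{1/3}}$ in modulus. So $B$ has norm at most $\delta$, and its rank is at most $2n+1$. The first bound follows from (\ref{G2}). The second follows from $r=(I-\Pi_n)((\psi-1)G)$, and the third from (\ref{sum}). \qed

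For continuous $v\geq0$, put $Y_v=K_1(\sqrt v\,w)$. The second lemma transfers a multiplier from this noise to its variance. It squares the multiplier and replaces $\Lambda$ by a power of $\log\Lambda$.

\begin{lemma}\label{LB}
Let $|\psi-1|_2\leq\delta\leq1/2$, $0<\rho\leq1$, $0<b\leq1/2$ and $\Lambda\geq e$. Let $G,G',r$ and $V\geq0$ be random continuous functions with $\psi G=G'+r$, and suppose that $(G,G',r)$, $V$ and $w$ are independent. Then $X=G+\rho Y_V$ satisfies, with $\Lambda'=Cb^{-2}\log^2\Lambda$,
$$D_\Lambda(\psi X,X)\leq D_{\Lambda'}(\psi^2V,V)+\tv(G,G')+C\Big(b+\PP(V\notin\VV_b)+\frac\delta b+\frac{\E|r|_1}{\rho b}\Big).$$
\end{lemma}
{\bf Proof:} 1. Write $K_1^{-1}\psi K_1=\psi+A$. The $(l+m,l)$ entry of $A$ is $\widehat\psi(m)(e^x-1)$, with $x=|l+m|^{1/3}-|l|^{1/3}$. We have $|x|\leq|m|^{1/3}$, and $|x|\leq|m||l|^{-2/3}$ for $l\neq0$. Summing the Hilbert--Schmidt norms of the diagonals gives
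$$\|A\|_{HS}\leq C\sum_m|\widehat\psi(m)|\,|m|\,e^{|m|^{1/3}}\leq C\delta .$$
Condition on $(G,G',r,V)$ with $V\in\VV_b$. Then $\psi X=G'+\rho K_1\big(\psi\sqrt V(w+Bw+h)\big)$, where
$$B=(\psi\sqrt V)^{-1}A\sqrt V,\qquad h=(\rho\psi\sqrt V)^{-1}K_1^{-1}r .$$
Here $\|B\|_{HS}\leq C\delta/b$ and $\|h\|\leq2|r|_1/(\rho b)$. Apply (\ref{G2}), and then replace $G'$ by $G$:
$$\tv\big(\psi X,\,G+\rho Y_{\psi^2V}\big)\leq\PP(V\notin\VV_b)+C\Big(\frac\delta b+\frac{\E|r|_1}{\rho b}\Big)+\tv(G,G').$$

2. Let $f:C(\T)\to[0,1]$ be $\Lambda$-Lipschitz. Put $n=\lceil(2\log(\Lambda/b^2))^3\rceil$ and $\Phi(v)=\E f(G+\rho\Pi_nY_v)$. For $v\in\VV_{b/4}$,
$$|\E f(G+\rho Y_v)-\Phi(v)|\leq2\Lambda b^{-1/2}\sum_{|k|>n}e^{-|k|^{1/3}}\leq Cb .$$
The covariance of $\Pi_n(\sqrt v\,w)$ is the form $u\mapsto\int u^2v$ on real trigonometric polynomials of degree at most $n$. By (\ref{G1}), $\Phi$ is Lipschitz on $\VV_{b/4}$ with constant $C\sqrt n/b\leq\Lambda'$. Extend it to a $\Lambda'$-Lipschitz map from $C(\T)$ to $[0,1]$. If $V\in\VV_b$, then $V$ and $\psi^2V$ both belong to $\VV_{b/4}$. Therefore
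$$|\E f(G+\rho Y_{\psi^2V})-\E f(X)|\leq D_{\Lambda'}(\psi^2V,V)+Cb+2\PP(V\notin\VV_b).$$
Adding the two estimates proves the lemma. \qed

The third lemma turns such fields into sums of squares. A \emph{mode} of degree $d$ is a process $u(U_\theta\omega)=e^{ik\theta}u(\omega)$, where the real and imaginary parts of $u(\omega)$ belong to $\HH_d$. The Fourier terms of an admissible family are modes. We measure the size of such a family by
$$S_p(P)=\sum_{i,k}\|\widehat P_i(k)\|_2^p .$$
Below, $\zeta$ always denotes a product of $d$ new independent standard normal variables, fixed by the action. A product $\eta$ of $m$ independent standard normal variables satisfies
\begin{equation}\label{small}
\PP(\eta^2\leq x)\leq m\,x^{1/(2m)} .
\end{equation}

\begin{lemma}\label{LC}
Let $d\in\{1,2\}$. Let $F=\sum_\alpha u_\alpha v_\alpha$ be real-valued, where $u_\alpha,v_\alpha$ are modes of degree $d$ and the numbers $c_\alpha=\|u_\alpha\|_2\|v_\alpha\|_2$ are summable. There is an admissible family $P^+$ of degree $d$ with $|P^+|^2=\zeta^2+R+F$, where the random variable $R$ does not depend on $\theta$, $|F|\leq R$ and $\E R=\sum c_\alpha$. Moreover, for $0<p\leq1$,
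$$1\leq S_{2p}(P^+)\leq1+16\sum_\alpha c_\alpha^p,\qquad\tv\big(|P^+|^2,\zeta^2+F\big)\leq2(\E R)^{1/4}.$$
\end{lemma}
{\bf Proof:} Rescale so that $\|u_\alpha\|_2^2=\|v_\alpha\|_2^2=c_\alpha$. Let $P^+$ consist of $\zeta$ and of the real and imaginary parts of all the $(u_\alpha+\overline{v_\alpha})/\sqrt2$. The identity holds with $R=\frac12\sum(|u_\alpha|^2+|v_\alpha|^2)$, which is constant in $\theta$, and the series converge uniformly a.s. Each component other than $\zeta$ has at most four nonzero Fourier coefficients, each of norm at most $\sqrt{2c_\alpha}$. This bounds $S_{2p}$.

The variable $\zeta^2$ is independent of $(R,F)$ and has a nonincreasing density on $(0,\infty)$. Hence $\tv(\zeta^2+x,\zeta^2)=\PP(\zeta^2\leq x)\leq2x^{1/4}$. Conditioning on $(R,F)$ and using Jensen's inequality gives the last bound. \qed

We apply Lemma \ref{LC} to the following field. Let $P$ be admissible of degree $d$. If $d=1$, let $\xi=1$. If $d=2$, let $\xi$ be an independent admissible process of degree one with $\|\widehat\xi(l)\|_2\leq2e^{-|l|^{1/3}}$. Using new white noises $w_i$, put
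$$F(P,\xi)(\theta)=\sum_iK_1(\xi P_iw_i)(\theta)=\sum_{i,k,l,m}e^{-|m|^{1/3}}\Big[\widehat P_i(k)e^{\mathrm ik\theta}\Big]\Big[\widehat\xi(l)\,\widehat w_i(m-k-l)\,e^{\mathrm i(m-k)\theta}\Big].$$
Both brackets are modes of degree $d$. By (\ref{sum}), this expansion of $\rho F(P,\xi)$ satisfies
\begin{equation}\label{size}
\sum_\alpha c_\alpha^p\leq C\rho^p\,p^{-6}\,S_p(P)\qquad(0<p\leq1).
\end{equation}
Given $(P,\xi)$, the field $F(P,\xi)$ is Gaussian with the same covariance as $Y_V$, where $V=\xi^2|P|^2$.
\medskip

\noindent{\bf Proof of Proposition \ref{key}:} In both cases $j_0$ is a large integer, chosen in terms of $\eps$, and each level uses new independent variables. We write $P^j$ for the family at level $j$, and $Q_j=|P^j|^2$.

\smallskip
\emph{1. The case $d=1$.} Start from $P^{j_0}=(\zeta)$. For $j>j_0$ put $\sigma_j=j^{-8}$ and $\rho_j=e^{-j^3}$, and let $\zeta'$ be a standard normal variable fixed by the action. Lemma \ref{LC} defines $P^j$ with
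$$Q_j=\zeta^2+R_j+\sigma_j\zeta'K_2w'+\rho_jF(P^{j-1},1).$$
The term $\sigma_j\zeta'K_2w'$ contributes at most $C\sigma_j^pp^{-3}$ to $\sum c_\alpha^p$. With (\ref{size}) we get $S_{2p}(P^j)\leq Cp^{-6}S_p(P^{j-1})$. In particular all these quantities are finite. Iterating with $p=\frac12,\frac14,\dots$ gives $S_1(P^j)\leq e^{Cj^2}$, and therefore
$$\E R_j\leq C\sigma_j+C\rho_je^{Cj^2}\leq Cj^{-8}.$$
Since $\zeta^2\leq Q_j\leq\zeta^2+2R_j$, we have $\PP(Q_j\notin\VV_b)\leq Cb^{1/2}$.

Let $|\psi-1|_2\leq\delta\leq1/2$. Apply Lemma \ref{LA} to $G=\zeta^2+\sigma_j\zeta'K_2w'$, conditionally on $(\zeta,\zeta')$, with $\gamma=1/2$ and $n=8j^9$. Treating the event $|\zeta'|<j^{-4}$ separately, we obtain
$$\tv(G,G')\leq j^{-4}+Cj^{12}\delta,\qquad\E|r|_1\leq C\delta\rho_j .$$
Remove $R_j$ by Lemma \ref{LC}, and apply Lemma \ref{LB} with $V=Q_{j-1}$ and $b=j^{-4}$. This gives
\begin{equation}\label{rec1}
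D_\Lambda(\psi Q_j,Q_j)\leq D_{\Lambda'}(\psi^2Q_{j-1},Q_{j-1})+C(j^{-2}+j^{12}\delta),\qquad\Lambda'=Cj^8\log^2\Lambda .
\end{equation}
If $j_0$ is large and $\Lambda=t_j^3$, then $\Lambda'=9Cj^8t_{j-1}^2\leq t_{j-1}^3$. For $0<c\leq1$, set
$$\Delta_j=\sup\big\{D_{t_j^3}(e^\chi Q_j,Q_j):\ |\chi|_2\leq c\,2^{-j}\big\}.$$
For these $\chi$ we have $|e^\chi-1|_2\leq c\,2^{1-j}$, so (\ref{rec1}) gives $\Delta_j\leq\Delta_{j-1}+Cj^{-2}$. The Lipschitz property gives $\Delta_{j_0}\leq c\,t_{j_0}^3$. Hence $\Delta_j\leq C/j_0+c\,t_{j_0}^3$ for all $j\geq j_0$. Choose first $j_0$ and then $c$ so that this is at most $\eps$. The family $P^j$ with $j=\log^*N$ has the required properties.

\smallskip
\emph{2. The case $d=2$.} The additional Gaussian factor $\xi$ will shrink the multiplier before it is passed to the next level. The scheme is of Newton type with decreasing radii, as in KAM theory. We now number the levels downwards from a large $L$. Put
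$$\rho_j=e^{-3^j},\qquad\delta_j=\rho_j^2,\qquad\tau_j=2+2^{-j},\qquad\gamma_j=2^{-j-2},$$
so that $\tau_j-2\gamma_j=\tau_{j+1}$. Start from $P^L=(\zeta)$. For $j=L-1,\dots,j_0$, let $\xi=\beta+16^{-j}K_{\tau_j}w'$, where $\beta$ is standard normal and fixed by the action. Lemma \ref{LC} defines $P^j$ with
$$Q_j=\zeta^2+R_j+\rho_jF(P^{j+1},\xi).$$
We check by induction that $S_{2^{-j}}(P^j)\leq2$. With $p=2^{-j-1}$, the bound at level $j+1$ and (\ref{size}) give
$$\sum_\alpha c_\alpha^p\leq C\,64^j\exp\big(-\tfrac12(3/2)^j\big)\leq16^{-j},$$
provided $j_0$ is large. This proves the bound at level $j$. It also shows that every $c_\alpha\leq1$, and hence that $\E R_j\leq16^{-j}$. As before, $\PP(Q_j\notin\VV_b)\leq Cb^{1/4}$.

By the last bound of Lemma \ref{LA}, the event
$$\Omega_j=\big\{|\xi-\beta|_{\tau_j-\gamma_j}\leq|\beta|/4,\ \ \beta^2\leq2^j\big\}$$
has probability at least $1-C2^{-j}$. On it, $\beta^2/2\leq\xi^2\leq2\beta^2$. Put $V=\xi^2Q_{j+1}$ and $b=64^{-j}$. Then (\ref{small}) with $m=3$ and Markov's inequality give $\PP(V\notin\VV_b)\leq C2^{-j}$. Define
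$$\Delta_j(\Lambda)=\sup\big\{D_\Lambda(\psi Q_j,Q_j):\ |\psi-1|_{\tau_j}\leq\delta_j\big\},$$
and fix such a $\psi$. Remove $R_j$ by Lemma \ref{LC}, and apply Lemma \ref{LB} with $G=G'=\zeta^2$ and $r=\zeta^2(\psi-1)$. We get
\begin{equation}\label{rec2}
D_\Lambda(\psi Q_j,Q_j)\leq D_{\Lambda'}(\psi^2V,V)+C2^{-j},\qquad\Lambda'\leq C^j\Lambda .
\end{equation}

Next apply Lemma \ref{LA} to $\xi$, conditionally on $\beta$, with $\gamma=\gamma_j$ and $n=(24\cdot6^j)^3$. For this choice $e^{-\gamma n^{1/3}}=\delta_{j+1}$. We obtain $\psi\xi=\xi'+r$ with $\tv(\xi,\xi')\leq C16^j\delta_j\leq C2^{-j}$. On $\Omega_j$,
$$|\xi'-\beta|_{\tau_{j+1}}\leq|\beta|/2,\qquad|r|_{\tau_{j+1}}\leq\tfrac54|\beta|\,\delta_j\delta_{j+1}.$$
A Neumann series gives $|1/\xi'|_{\tau_{j+1}}\leq2/|\beta|$. So on $\Omega_j$ the function $\psi'=(1+r/\xi')^2$ satisfies
$$\psi^2V=\xi'^2\,\psi'Q_{j+1},\qquad|\psi'-1|_{\tau_{j+1}}\leq\delta_{j+1},\qquad\xi'^2\leq2^{j+2}.$$
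The pair $(\xi',\psi')$ is a function of $(\beta,w')$, which is independent of $Q_{j+1}$. Condition on $(\beta,w')$ to remove $\psi'$, and then replace $\xi'$ by $\xi$:
$$D_{\Lambda'}(\psi^2V,V)\leq\Delta_{j+1}(2^{j+2}\Lambda')+\PP(\Omega_j^c)+\tv(\xi,\xi').$$
With (\ref{rec2}), this yields $\Delta_j(\Lambda)\leq\Delta_{j+1}(C^j\Lambda)+C2^{-j}$. Since $\Delta_L(\Lambda)\leq\Lambda\delta_L$,
$$\Delta_{j_0}(N)\leq C2^{-j_0}+N\,C^{L^2}e^{-2\cdot3^L}.$$
Choose $j_0$ in terms of $\eps$, and then $L$ in terms of $N$, so that this is at most $\eps$. The family $P^{j_0}$ has the required properties, with $c=\delta_{j_0}/2$. \qed

\noindent{\bf Proof of Proposition \ref{double}:} In this proof the constants depend only on $\eps$. Write $m=m_i$, $M=M_i$, $\eta=e^{-M}$ and $\delta=c/M$.

\smallskip
\emph{1. Comparison of second moments.} Let $U,U'$ be real variables with $\tv(U,U')\leq1-\eps$, and let $F\in\R\oplus\HH_2$. Put $s=2(\|U'\|_2+\|U-F\|_2)/\sqrt\eps$. Chebyshev's inequality gives $\PP(|U'|\leq s)\geq1-\eps/4$. Hence $\PP(|U|\leq s)\geq3\eps/4$, and $\PP(|F|\leq2s)\geq\eps/2$. By (\ref{CW}) we get $\|F\|_2\leq Cs$, and so $\|U\|_2\leq Cs$. Consequently there is $A=A(\eps)\geq1$ such that, for all $z\in\R^{M+1}$,
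\begin{equation}\label{comp}
\|z\cdot Y\|_2\leq A\big(\|z\cdot X\|_2+\eta|z|_{\ell^1}\big),\qquad\|z\cdot X\|_2\leq A\big(\|z\cdot Y\|_2+\eta|z|_{\ell^1}\big).
\end{equation}
For large $i$ we have $\eta\leq1/(2A)$. Then $\|Y_0\|_2\geq\|X_0\|_2/(2A)$ and $e^c\|Y_0\|_2=\|Y_M\|_2\leq2A\|X_0\|_2$. Thus $e^c\leq4A^2$, which is the first assertion.

\smallskip
\emph{2. Nondegeneracy.} Let $\lambda_n$ be the minimum of $\|\sum_{j=0}^nz_jX_j\|_2$ over $|z|_{\ell^1}=1$, so that $\lambda_0\geq1$. Let $1\leq n\leq M$ and let $z$ be a minimizer. The second moments of a real stationary sequence are invariant under time reversal. Therefore
$$\Big\|\sum_jz_je^{2\delta j}Y_{n-j}\Big\|_2=e^{\delta n}\Big\|\sum_jz_jY_j\Big\|_2,\qquad\Big\|\sum_jz_je^{2\delta j}X_j\Big\|_2=\Big\|\sum_jz_je^{2\delta j}X_{n-j}\Big\|_2 .$$
Using both inequalities in (\ref{comp}), we get $\|\sum_jz_je^{2\delta j}X_j\|_2\leq C(\lambda_n+\eta)$. The same bound then holds for the two coefficient vectors
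$$\big(z_j(e^{2\delta j}-1)\big)_{j}\qquad\mbox{and}\qquad\big(z_j(e^{2\delta j}-e^{2\delta n})\big)_{j}.$$
Each is supported on $n$ consecutive indices. Their difference is $(e^{2\delta n}-1)z$, so one of them has $\ell^1$ norm at least $\delta$. By stationarity, $\delta\lambda_{n-1}\leq C(\lambda_n+\eta)$. We may assume $C\geq2\delta$, and induction gives $\lambda_n\geq(\delta/C)^n-2\eta$. Since $\delta\geq2^{-i}m^{-2}$ and $\eta=e^{-m^2}$, for large $i$ we have
\begin{equation}\label{nondeg}
\lambda_{m-1}\geq e^{-m^2/2},\qquad\eta/\lambda_{m-1}\leq1/m .
\end{equation}

\emph{3. The new pair.} Choose linear forms $\ell_1,\dots,\ell_m$ on $\R^m$ such that the variables $\ell_k(X_0,\dots,X_{m-1})$ are orthonormal. Their coefficients have $\ell^1$ norm at most $1/\lambda_{m-1}$. Put $s=\lfloor(M-m)/M_{i-1}\rfloor$, and for $0\leq t\leq M_{i-1}$ define
$$\widetilde X_t=\frac1m\sum_{k=1}^m\ell_k(X_{ts},\dots,X_{ts+m-1})^2,\qquad\widetilde Y_t=\frac1m\sum_{k=1}^m\ell_k(Y_{ts},\dots,Y_{ts+m-1})^2 .$$
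The same map is applied to both vectors, so (c) is preserved. The vectors $\widetilde X$ and $(e^{-2\delta st}\widetilde Y_t)_t$ are stationary, and $\E\widetilde X_0=1$. Hence (a) holds with $c'=2\delta sM_{i-1}$. Since $M_{i-1}\leq m$, we have $c'\geq2c(1-2/m)$.

It remains to check (b). Write any one of the new coordinates as $m^{-1}\sum_kU_k^2$, and let $r=2^{i-1}$. By (b) and (\ref{nondeg}), there are $F_k=a_k+I_2(f_k)$ with $\|U_k-F_k\|_{2r}\leq1/m$. By orthonormality, (\ref{comp}) and (\ref{nondeg}), we have $\|\sum_kx_kF_k\|_2\leq3A|x|_{\ell^2}$ for all $x\in\R^m$. So the covariance matrix $(2\langle f_k,f_l\rangle)_{k,l}$ has norm at most $9A^2$, and
$$\Big\|\frac1m\sum_kI_4(f_k\otimes f_k)\Big\|_2^2\leq\frac{24}{m^2}\sum_{k,l}\langle f_k,f_l\rangle^2\leq\frac Cm .$$
H\"older's inequality and (\ref{CW}) also give $\|U_k^2-F_k^2\|_r\leq Cr/m$. By the product formula and (\ref{CW}), the distance in $L^r$ from $m^{-1}\sum_kU_k^2$ to $\R\oplus\HH_2$ is therefore at most
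$$Cr^2m^{-1/2}\leq C4^ie^{-2M_{i-1}}\leq e^{-M_{i-1}}$$
for large $i$. \qed

\noindent{\bf Proof of Theorem \ref{lower}:} Suppose first that $q\in\{2,3\}$, and take $Q$ from Proposition \ref{key} with $d=q-1$. Fix $b$, independent of $N$, such that $\PP(Q\notin\VV_b)\leq\eps$. Fix a function $\varphi$ on $\T$ with $\varphi(\theta)=\theta$ on $[-1,1]$ and $|\varphi|_3<\infty$. A cutoff of Gevrey order $2$ provides one, since the Fourier coefficients are then $O(e^{-c_0\sqrt{|k|}})$ for some $c_0>0$. Let $T=A\log N$, with $A=A(J)$ large, and put
$$\chi=2(H'-H)T\varphi+\log(\kappa_H/\kappa_{H'}),\qquad\psi=e^\chi .$$
Then $|\chi|_3\leq C|H-H'|\log N$. For small $c$, we thus have $D_N(\psi Q,Q)\leq\eps$ and $1/2\leq\psi\leq2$.

The integrands defining $\Sigma_{H'}(Q)$ and $\Sigma_H(\psi Q)$ coincide for $|\log a|\leq T$. The remaining parts are positive semidefinite, and we bound their norms by their traces. If $A$ is large enough, then on $\{Q\in\VV_b\}$,
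$$\|\Sigma_{H'}(Q)-\Sigma_H(\psi Q)\|\leq\frac{CN^3}b\int_{|\log a|>T}(a^{2H}+a^{2H'})\min(1,a^{-2})\frac{da}a\leq\frac C{bN}.$$
By (\ref{ell}) and (\ref{G1}), the two corresponding Gaussian laws are within $Cb^{-2}N^{-1/2}$ in total variation.

Let $E\subset\R^N$ be a Borel set. The map $\Sigma_H$ is linear and preserves positivity. So (\ref{G1}) shows that $y\mapsto\mathcal N(0,\Sigma_H(y))(E)$ is Lipschitz on $\{y\geq b/2\}$, with constant $C\sqrt N/b$. For large $N$ it extends to an $N$-Lipschitz map from $C(\T)$ to $[0,1]$. It follows that
$$\tv(\mu_H,\mu_{H'})\leq D_N(\psi Q,Q)+2\PP(Q\notin\VV_b)+Cb^{-2}N^{-1/2}\leq4\eps$$
for large $N$.

For $q>3$, multiply the family of degree $2$ by a product of $q-3$ new standard normal variables, fixed by the action. Both vectors are then multiplied by an independent factor with the same law, which does not increase their distance.

In all cases $Q>0$ a.s., so Proposition \ref{real} applies by (\ref{ell}). The factor $\sqrt{\E Q(0)}$ is the same for $H$ and $H'$. We obtain $Z$ and $Z'$ with $\tv(Z^{(N)},Z'^{(N)})\leq5\eps$, and $\eps$ is arbitrary. \qed

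\noindent{\bf Proof of Theorem \ref{upper}:} By (\ref{CW}), $\E\big|\log|Z_1|\big|\leq C_q$. Since $N^{-H}Z_N$ has the law of $Z_1$,
\begin{equation}\label{two}
\E\Big|\frac{\log|Z_N/Z_1|}{\log N}-H\Big|\leq\frac{2C_q}{\log N}.
\end{equation}
Consider the test which compares this estimator with $(H+H')/2$. The sum of its two error probabilities is at least $\eps$. By Markov's inequality, it is at most $8C_q/(|H-H'|\log N)$. This settles the case $q\geq3$.

Let $q=2$. We may assume that $H>H'$ and that $N$ is large. Induction gives $m_i\leq t_{i+3}^{1/3}$, so $L=\log^*N-5$ satisfies $M_L\leq t_{L+3}<\log N$. Put $s=\lfloor\log N/(M_L\log2)\rfloor\geq1$ and
$$X_j=2^{-jsH'}Z'_{2^{js}},\qquad Y_j=2^{-jsH'}Z_{2^{js}}\qquad(0\leq j\leq M_L).$$
By self-similarity (this is the Lamperti transform), these vectors form an $(L,c_L)$-pair with
$$c_L=(H-H')\,sM_L\log2\geq\tfrac12(H-H')\log N .$$
If $c_L<2^{1-L}$, we are done. Otherwise we iterate Proposition \ref{double}. Since $\prod_{i\geq1}(1-2/m_i)\geq1/2$, we obtain $(i,c_i)$-pairs with $c_i\geq2^{L-i-1}c_L\geq2^{-i}$, for $i=L,\dots,i_0$. The bound $c_{i_0}\leq C$ then gives $c_L\leq C2^{i_0+1}2^{-L}$, as required. \qed

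\noindent{\bf Proof of Corollary \ref{minimax}:} The upper bound is (\ref{two}). For the lower bound, apply Theorem \ref{lower} with $\eps=1/2$ and $|H-H'|=c\,r_q(N)$. By Le Cam's two-point inequality, the risks of any estimator under $Z$ and $Z'$ add up to at least $|H-H'|\big(1-\tv(Z^{(N)},Z'^{(N)})\big)\geq|H-H'|/2$. \qed

\noindent{\bf Proof of Corollary \ref{whittle}:} Fix $h\in J$ with $h\neq H$, and let $P$ consist of the single process $K_1w$. For fixed $a$, the numbers $\int(\phi_{k+1}-\phi_k)(\phi_{l+1}-\phi_l)\,dx$ form a stationary covariance of finite range. Its spectral density $f^a$ has mass at most $Ca\min(1,a^{-2})$. Given $Q$, the increments under $\mu_H$ are the first terms of a stationary Gaussian sequence with spectral density
$$f_Q=\frac1{\kappa_H}\int_0^\infty a^{2H}Q\Big(\frac{\log a}T\Big)f^a\,\frac{da}{a^2}.$$
In particular this sequence is ergodic.

The function $f^*=\int_0^\infty a^{2h}f^a\,a^{-2}da$ is proportional to $g_h$. So there is an $L^1$ neighborhood of $f^*$ in which all minimizers of $h'\mapsto\int f/g_{h'}$ lie within $|H-h|/3$ of $h$. Multiply $\kappa_Ha^{2h-2H}$ by a continuous cutoff in $\log a$ with a large compact support, and then periodize it with a large period $2\pi T$. This gives a nonnegative $y\in C(\T)$ such that $f_y$ lies in the interior of that neighborhood.

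The process $K_1w$ has full support in $C(\T)$. Hence $f_Q$ lies in the same neighborhood with some probability $\pi_0>0$, which does not depend on $N$. By (\ref{contrast}) and Fatou's lemma,
$$\liminf_{N\to\infty}\mu_H\big(|\widehat H_N-H|>|H-h|/2\big)\geq\pi_0 .$$
Multiplying $P$ by $q-2$ independent standard normal variables, fixed by the action, does not change the law of $\widehat H_N$. Proposition \ref{real} completes the proof. \qed

\end{document}
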